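\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb,geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{{\bf How much divisibility survives a power: free convolution powers and Dirichlet means}}
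\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f(x)=x^d$ with $d\ge1$, or more generally $f(x)=C\prod_k(x+a_k)^{r_k}$ with $C,r_k>0$, $0\le a_1<\dots<a_n$, $r_1\ge1$ and $\sum_k r_k=d$. We prove that if the Dirichlet mean of order $\gamma$ of a law $\mu$ on $[0,\infty)$ is also a Dirichlet mean of order $\tau\ge d\gamma$, then the Dirichlet mean of order $\gamma$ of the image $f_*\mu$ is a Dirichlet mean of order $\tau/d$. This has three consequences. (i) For $t\ge d$, the map $f$ sends the $t$-th free convolution power of a law on $[0,\infty)$ to the $(t/d)$-th free convolution power of a law on $[0,\infty)$, and $t/d$ cannot be replaced by $t/d+1$. (ii) Applying $f$ to the Thorin measure of a hyperbolically completely monotone density gives the Thorin measure of another such density. (iii) The map $f$ preserves every member of a one-parameter family of classes which joins the generalized gamma convolutions to the free regular laws.
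\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Infinite divisibility is defined through sums, and it is rarely compatible with nonlinear maps. In classical probability there are two well-known exceptions: Thorin's class GGC of generalized gamma convolutions, and its subclass HCM of laws with a hyperbolically completely monotone density. Products, quotients and powers $X^r$, $|r|\ge1$, of independent HCM variables are again HCM (see \cite{B92}). Bondesson \cite{B15} showed that GGC is closed under independent products, and conjectured that it is closed under powers $r\ge1$. Proofs of this conjecture have recently been proposed by Sj\"odin \cite{S26} and by Wang and Yin \cite{WY26}. An older conjecture of Bondesson, that the positive stable laws of index at most $1/2$ are HCM, was proved by Bosch and Simon \cite{BS16}.

In free probability a similar part is played by the class FR of free regular laws, introduced by P\'erez-Abreu and Sakuma \cite{PS12}. Arizmendi, Hasebe and Sakuma \cite{AHS13} proved that it is closed under free multiplicative convolution. Powers have been treated one family at a time. Hasebe \cite{Has16} established free infinite divisibility for powers of free Poisson variables and of certain beta and HCM variables. Morishita and Ueda \cite{MU18} did so for densities of the form $\sqrt{(b-x)(x-a)}\sum_k\alpha_kx^{-1-l_k}$, under restrictions on the exponents. They placed their results next to Bondesson's, and left open whether FR is closed under powers.

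The aim of this paper is to explain this parallel. The classical and the free questions are limiting cases of a single statement, and that statement concerns \emph{finite} divisibility: a map of degree $d$ divides the order of divisibility by at most $d$.

The link between the two theories is the Dirichlet mean, or Markov--Krein transform. For a law $\mu$ on $[0,\infty)$ with $\int\log(1+x)\,d\mu<\infty$ and $\gamma>0$, let $\cM_\gamma\mu$ be the law of the mean of a Dirichlet process with parameter $\gamma\mu$. Let $\cD_\gamma$ be the set of all such laws, and let $\cM_0$ be the identity. Benaych-Georges, Cuenca and Gorin \cite{BCG22} and Mergny and Potters \cite{MP22} found that this transform governs random matrices at high temperature, with classical probability at $\gamma=0$ and free probability at $\gamma=\infty$. In that picture the relation $\cM_\gamma\mu=\cM_\tau\nu$ says that $\mu$ is the spectrum of a corner, of relative size $\gamma/\tau$, of a matrix with spectrum $\nu$.

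Let $f$ be a generalized power of degree $d$ (Definition \ref{gp}). Examples are $x^d$ for real $d\ge1$, and all monic polynomials of degree $d\ge 1$ whose zeros lie in $(-\infty,0]$. Our main result, Theorem \ref{main}, is the implication
\begin{equation}\label{intro}
\cM_\gamma\mu\in\cD_\tau\quad\Longrightarrow\quad\cM_\gamma(f_*\mu)\in\cD_{\tau/d},\qquad \tau>0,\quad 0\le\gamma\le\tau/d .
\end{equation}
We deduce the following statements from it.
\begin{itemize}
\item[(i)] If $\nu$ is a law on $[0,\infty)$ and $t\ge d$, then $f_*(\nu^{\boxplus t})=\rho^{\boxplus t/d}$ for some law $\rho$ on $[0,\infty)$ (Theorem \ref{free}). For instance, the square of a sum of $2n$ free identically distributed positive variables is distributed as a sum of $n$ such variables. In general it is not distributed as a sum of $n+1$ of them (Theorem \ref{sharp}).
\item[(ii)] If $U$ is the Thorin measure of an HCM law, then so is $f_*U$ (Theorem \ref{hcm}). Applied to the stable law of index $1/2$, this gives the theorem of Bosch and Simon.
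\item[(iii)] Put $\cT_\gamma=\{\mu:\cM_\gamma\mu\in\mathrm{GGC}\}$ for $0\le\gamma<\infty$, and $\cT_\infty=\mathrm{FR}$. Each of these classes is preserved by $f$ (Corollaries \ref{Tgamma} and \ref{FR}).
\end{itemize}
For $f(x)=x^r$, $r\ge1$, the two ends of (iii) are Bondesson's power conjecture and the question on FR in \cite{MU18}. We claim no priority for the first of these. To our knowledge, \eqref{intro} for $\gamma>0$ and the statements (i) and (ii) are new.

We prove \eqref{intro} by deforming the identity map into $f$ while lowering the order. The plan of varying the exponent continuously, dividing the total mass by the exponent, and identifying the result through a transport equation is that of Wang and Yin \cite{WY26} for GGC. None of their results is used. The new difficulty for $\gamma>0$ is that $f$ acts on the measure $\mu$ behind the Dirichlet mean, and not on the mean itself. The velocity of the deformation is then a contour integral, in which a gamma variable of \emph{negative} shape appears. We show that the contour may be ended at either of two points, and that for at least one of the two choices the negative shape is absorbed by the positive ones. The integral is then expressed by probabilities, and the inequality we need follows from stochastic monotonicity.

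The paper has six sections. Section 2 collects what we need about free convolution powers, Dirichlet means, GGC and HCM. Section 3 gives a criterion for an evolution of moments to stay within the probability measures. The main theorem is proved in Section 4. Section 5 contains the applications to free probability and to HCM laws, with examples. Section 6 shows that the loss of the factor $d$ cannot be avoided.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}

\subsection{Notations}
\begin{itemize}
\item $\cP_+$ and $\cP_1$ are the sets of probability measures on $[0,\infty)$ and on $[0,1]$, with the topology of weak convergence. The set $\cP_{\log}$ consists of those $\mu\in\cP_+$ which integrate $\log(1+x)$.
\item We write $\mu(\varphi)=\int\varphi\,d\mu$, $m_n(\mu)=\mu(x^n)$ and $m(\mu)=(m_n(\mu))_{n\ge1}$. The image of $\mu$ under $f$ is $f_*\mu$, and its image under $x\mapsto cx$ is $D_c\mu$.
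\item $\C^+$ is the open upper half plane. Powers and logarithms are principal values.
\item A \emph{functional} is a linear form $L$ on real polynomials with $L[1]=0$. We identify it with the sequence $(L[x^n])_{n\ge1}$. It is determined by the series
\[
\widehat L(z)=-\sum_{n\ge1}\frac{L[x^n]}{nz^n},
\]
which results from applying $L$ termwise to $\log(x-z)$. For example, $L[p]=p'(w)$ gives $\widehat L(z)=1/(w-z)$.
\end{itemize}

\begin{definition}\label{gp}
A \emph{generalized power} is a function
\[
f(x)=C\prod_{k=1}^n(x+a_k)^{r_k},\qquad x\ge0,
\]
with $C>0$, $0\le a_1<\dots<a_n$, $r_1\ge1$ and $r_2,\dots,r_n>0$. Its \emph{degree} is $d=r_1+\dots+r_n$.
\end{definition}

\subsection{Free convolution powers}
Let $G_\nu(z)=\int(z-x)^{-1}d\nu(x)$ be the Cauchy transform. The free convolution power $\nu^{\boxplus t}$ exists for every real $t\ge1$ (see \cite{NS96,BB04}). Its Voiculescu transform is $t$ times that of $\nu$, so it depends continuously on $\nu$ by \cite[Proposition 5.7]{BV93}. If $\nu$ has compact support, then the free cumulants satisfy $\kappa_n(\nu^{\boxplus t})=t\kappa_n(\nu)$, and $D_{1/t}(\nu^{\boxplus t})$ is the law of the compression of a variable with law $\nu$ by a free projection of trace $1/t$. In particular
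\[
\cF_t:=\{\nu^{\boxplus t}:\nu\in\cP_+\}\subset\cP_+ .
\]
A law is \emph{free regular} if it is freely infinitely divisible and its whole convolution semigroup lies in $\cP_+$ (see \cite{AHS13}). In other words, $\mathrm{FR}=\bigcap_{t\ge1}\cF_t$. We shall use the subordination formula of \cite{BB04}: if $\lambda=\nu^{\boxplus t}$, then
\begin{equation}\label{subord}
G_\lambda(z)=G_\nu(\omega(z)),\qquad \omega(z)=\frac zt+\Big(1-\frac1t\Big)\frac1{G_\lambda(z)},\qquad z\in\C^+ .
\end{equation}

\begin{lemma}\label{Fclosed}
The set $\cF_t$ is closed in $\cP_+$.
\end{lemma}
\begin{proof}
Let $\nu_n^{\boxplus t}\to\lambda$. Along a subsequence, $\nu_n$ converges vaguely to a measure $\nu$ on $[0,\infty)$, and \eqref{subord} passes to the limit. Since $\omega(iy)/(iy)\to1$ as $y\to\infty$, the mass of $\nu$ is $\lim\omega(iy)G_\lambda(iy)=1$. Thus the convergence is weak, and $\lambda=\nu^{\boxplus t}$.
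\end{proof}

\subsection{Dirichlet means}
Let $\tau>0$ and $\nu\in\cP_{\log}$. A Dirichlet process with parameter $\tau\nu$ is a random probability measure $P$ such that, for each finite Borel partition $(A_k)$, the vector $(P(A_k))$ has the Dirichlet law with parameters $(\tau\nu(A_k))$. Its mean $M=P(x)$ is almost surely finite, and
\begin{equation}\label{MK}
\E(1+zM)^{-\tau}=\exp\Big(-\tau\int\log(1+zx)\,d\nu(x)\Big),\qquad z\ge0
\end{equation}
(see \cite{CR90,JRY08}). We denote the law of $M$ by $\cM_\tau\nu$, and call the elements of $\cD_\tau:=\cM_\tau(\cP_{\log})$ the \emph{Dirichlet means of order $\tau$}. We let $\cM_0$ be the identity map of $\cP_+$.

The left side of \eqref{MK} is the Laplace transform of $\Gamma_\tau M$, where $\Gamma_\tau$ is an independent gamma variable of shape $\tau$ and scale $1$. It determines the law of $M$, and the right side determines $\nu$. Hence $\cM_\tau$ is injective. For bounded $\varphi\ge0$, the variable $P(\varphi)$ has law $\cM_\tau(\varphi_*\nu)$. The map $\cM_\tau$ commutes with $x\mapsto cx+a$ for $c>0$, $a\ge0$. Finally, $\nu$ and $\cM_\tau\nu$ are carried by the same closed intervals, because $P(A)$ is arbitrarily close to $1$ with positive probability whenever $\nu(A)>0$.

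If $\nu$ has compact support, then \eqref{MK} gives
\begin{equation}\label{MK2}
\E(M-z)^{-\tau}=\exp\Big(-\tau\int\log(x-z)\,d\nu(x)\Big),\qquad z\in\C\setminus[0,\infty),
\end{equation}
and $m(\cM_\tau\nu)=\Phi_\tau(m(\nu))$. Here $\Phi_\tau$ is defined on all real sequences by the formal identity
\begin{equation}\label{Phi}
1+\sum_{n\ge1}\frac{(\tau)_n}{n!}\Phi_\tau(m)_n\,z^n=\exp\Big(\tau\sum_{n\ge1}\frac{m_n}{n}z^n\Big),
\end{equation}
with $(\tau)_n=\tau(\tau+1)\cdots(\tau+n-1)$. Thus $\Phi_\tau(m)_n$ is $(n-1)!\,m_n/(\tau+1)_{n-1}$ plus a polynomial in $m_1,\dots,m_{n-1}$. All coefficients are smooth in $\tau\ge0$, and $\Phi_0$ is the identity. Therefore $\Phi_\tau$ has an inverse of the same form, and its Jacobian matrix $\Phi'_\tau(m)$ is lower triangular and invertible. Also, $(\tau,\nu)\mapsto\cM_\tau\nu$ is continuous on $[0,\infty)\times\cP_1$.

For unbounded supports we use the following continuity property.

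\begin{lemma}\label{cont}
Let $\tau>0$ and $\nu_n\in\cP_{\log}$. The laws $\cM_\tau\nu_n$ converge in $\cP_+$ if and only if $\nu_n$ converges to some $\nu\in\cP_+$ and $\log(1+x)$ is uniformly integrable with respect to $(\nu_n)$. The limit is then $\cM_\tau\nu$. In particular, $\cD_\tau$ is closed.
\end{lemma}
\begin{proof}
Put $\ell_n(z)=\nu_n(\log(1+zx))$. Under the stated condition, $\ell_n(z)$ converges to $\nu(\log(1+zx))$, which tends to $0$ with $z$. By \eqref{MK}, the laws $\cM_\tau\nu_n$ are tight and $\cM_\tau\nu$ is their only limit point.

Conversely, if $\cM_\tau\nu_n$ converges, then $\ell_n\to\ell$ pointwise with $\ell(0+)=0$. Given $z>0$, choose $R$ such that $\log(1+x)\le2\log(1+zx)$ for $x\ge R$. Then $\limsup_n\int_{[R,\infty)}\log(1+x)\,d\nu_n\le2\ell(z)$. This gives uniform integrability and tightness. By the first part and the injectivity of $\cM_\tau$, the sequence $(\nu_n)$ has only one limit point.
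\end{proof}

\subsection{The classes GGC and HCM}\label{classical}
The class GGC is the closure in $\cP_+$ of the set of finite convolutions of gamma laws. It consists of the laws with Laplace transform
\begin{equation}\label{thorin}
\exp\Big(-az-\int_{(0,\infty)}\log\Big(1+\frac zx\Big)dU(x)\Big),\qquad z\ge0,
\end{equation}
where $a\ge0$ and $U$ is a measure which integrates $\log(1+1/x)$. The pair $(a,U)$ is unique, and $U$ is called the \emph{Thorin measure} (see \cite[Section 3.1]{B92}).

A positive function $\varphi$ on $(0,\infty)$ is HCM if, for each $u>0$, the product $\varphi(uv)\varphi(u/v)$ is a completely monotone function of $v+1/v$. A law is HCM if it has an HCM density. We need the following facts from \cite[Chapter 5 and Theorem 6.1.1]{B92}. The HCM laws are exactly the nondegenerate weak limits of laws with densities
\begin{equation}\label{basic}
Cs^{\gamma-1}\prod_{k=1}^n(1+c_ks)^{-b_k},\qquad C,\gamma,b_k,c_k>0 .
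\end{equation}
They belong to GGC and have $a=0$. The Laplace transform of any law in GGC is an HCM function.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Invariance property}

We call $(\nu,p)$ a \emph{contact pair} if $\nu\in\cP_1$ has finite support, and $p$ is a polynomial which is nonnegative on $[0,1]$ and vanishes on the support of $\nu$. The next theorem is a version of Nagumo's invariance theorem \cite{N42} for moment sequences.

\begin{theorem}\label{nagumo}
Let $V(s,\nu)$, for $s\in[0,T]$ and $\nu\in\cP_1$, be functionals such that\\
{\bf (A1)} $(s,\nu)\mapsto V(s,\nu)[p]$ is continuous for every polynomial $p$;\\
{\bf (A2)} $V(s,\nu)[p]\ge0$ for every $s$ and every contact pair $(\nu,p)$.\\
Then each $\nu_0\in\cP_1$ is the initial point of a continuous curve $(\nu_s)_{0\le s\le T}$ in $\cP_1$ such that $\frac{d}{ds}\nu_s(p)=V(s,\nu_s)[p]$ for all polynomials $p$.
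\end{theorem}
\begin{proof}
Fix $n$. Let $K\subset\R^n$ be the compact convex set of the vectors $(m_j(\nu))_{j\le n}$, $\nu\in\cP_1$, and let $\pi$ be the nearest point projection onto $K$. By (A1), the vectors $W(s,\nu)=(V(s,\nu)[x^j])_{j\le n}$ have length at most some constant $C_n$. Choose a step $h\le1/n$ such that $T/h$ is an integer and $ThC_n^2\le n^{-2}$. Start from $y^0=(m_j(\nu_0))_{j\le n}$. Given $y^k$, take any $\nu^k\in\cP_1$ with moment vector $\pi y^k$, and put $y^{k+1}=y^k+hW(kh,\nu^k)$.

The polynomial
\[
p(x)=\big\langle\pi y^k-y^k,\ (x,x^2,\dots,x^n)-\pi y^k\big\rangle
\]
is nonnegative on $[0,1]$ since $K$ is convex, and $\nu^k(p)=0$. So either $p=0$ or $(\nu^k,p)$ is a contact pair. In both cases $\langle\pi y^k-y^k,W(kh,\nu^k)\rangle=V(kh,\nu^k)[p]\ge0$. It follows that
\[
|y^{k+1}-\pi y^{k+1}|^2\le|y^{k+1}-\pi y^k|^2\le|y^k-\pi y^k|^2+h^2C_n^2 .
\]
Hence $|y^k-\pi y^k|\le1/n$ for $kh\le T$, and therefore
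\begin{equation}\label{euler}
\Big|m_j(\nu^k)-m_j(\nu_0)-h\sum_{l<k}V(lh,\nu^l)[x^j]\Big|\le\frac1n,\qquad j\le n .
\end{equation}

Put $\nu^{(n)}_s=\nu^{\lfloor s/h\rfloor}$ and let $n\to\infty$. For fixed $j$, the function $s\mapsto m_j(\nu_s^{(n)})$ differs by $O(1/n)$ from a function whose Lipschitz constant does not depend on $n$. By the Arzel\`a--Ascoli theorem and a diagonal argument, these functions converge uniformly for every $j$ along a subsequence. Thus $\nu_s^{(n)}\to\nu_s$ for a continuous curve $(\nu_s)$ in $\cP_1$. By (A1) and dominated convergence, \eqref{euler} becomes the integrated form of the required equation.
\end{proof}

As a first application we lower the order of a Dirichlet mean. For $\tau>0$ and $\nu\in\cP_1$, define the functional $\cB=\cB(\tau,\nu)$ by
\begin{equation}\label{Bdef}
\Phi_\tau'(m(\nu))\,\cB=\tau\,(\partial_\tau\Phi_\tau)(m(\nu)).
\end{equation}
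Equivalently, $\cB$ is the derivative at $\epsilon=0$ of $\Phi_{\tau e^{-\epsilon}}^{-1}(\Phi_\tau(m(\nu)))$. Each $\cB[p]$ is continuous in $(\tau,\nu)$.

When $\nu$ has finite support we write
\begin{equation}\label{atomic}
\tau\nu=\sum_{k=1}^Nu_k\delta_{x_k},\qquad q(z)=\prod_{k=1}^N(x_k-z)^{-u_k},
\end{equation}
where $0\le x_1<\dots<x_N\le1$ and $u_k>0$. The intervals $(x_l,x_{l+1})$ are the \emph{gaps} of $\nu$. Let $Z_1,\dots,Z_N$ be independent gamma variables of shapes $u_1,\dots,u_N$ and scale $1$. For $w$ in a gap, put
\[
H(w)=\Prob\Big(\sum_{k=1}^N\frac{Z_k}{x_k-w}>0\Big).
\]

\begin{lemma}\label{Blemma}
For every contact pair $(\nu,p)$ we have $\cB[p]=-\int_{x_1}^{x_N}p'(w)H(w)\,dw\ge0$.
\end{lemma}
\begin{proof}
Put $Q_k=Z_k/\sum_jZ_j$, so that $M=\sum_kx_kQ_k$ has law $\cM_\tau\nu$. Differentiating the logarithm of \eqref{Phi} with respect to the order gives, for $z<-1$,
\[
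\widehat\cB(z)=\nu(\log(x-z))-q(z)^{-1}\,\E\big[(M-z)^{-\tau}\log(M-z)\big].
\]
Let $b_k=x_k-z$, and let $\psi$ be a bounded function on $(0,\infty)^N$, homogeneous of degree $0$. Since $Q$ is independent of $\sum_j Z_j$, a change of scale gives
\[
q(z)\,\E\,\psi\Big(\frac{Z_1}{b_1},\dots,\frac{Z_N}{b_N}\Big)
=\E\big[\psi(Z)e^{-\sum_k(b_k-1)Z_k}\big]=\E\big[\psi(Q)(M-z)^{-\tau}\big].
\]
With $\psi(Z)=\log(\sum_k b_kZ_k/\sum_k Z_k)$ we obtain
\[
\widehat\cB(z)=\nu(\log(x-z))+\E\log\sum_k\frac{Q_k}{x_k-z}.
\]
The rational function $\sum_kQ_k/(x_k-z)$ increases from $-\infty$ to $\infty$ on each gap. It has one zero $y_l$ in $(x_l,x_{l+1})$, and it equals $\prod_l(y_l-z)/\prod_k(x_k-z)$. Consequently, for every polynomial $p$,
\[
\cB[p]=\nu(p)-\sum_kp(x_k)+\sum_l\E\,p(y_l).
\]
For a contact pair the first two terms vanish and the last one is nonnegative. Since $\Prob(y_l<w)=H(w)$ on the $l$-th gap, an integration by parts gives the formula.
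\end{proof}

The map $\Pi_{\gamma,\tau}$ below is the high-temperature projection of \cite[Sections 3.4 and 4.5]{BCG22}. We include a proof of its existence, since it is now immediate.

\begin{corollary}\label{lower}
Let $0<\gamma\le\tau$.\\
(1) For each compactly supported $\nu\in\cP_+$ there is a unique law $\mu=\Pi_{\gamma,\tau}\nu$ with $\cM_\gamma\mu=\cM_\tau\nu$. It is carried by the same closed intervals as $\nu$, and $m(\mu)=\Phi_\gamma^{-1}(\Phi_\tau(m(\nu)))$.\\
(2) We have $\cD_\tau\subset\cD_\gamma$. Moreover $\bigcap_{\tau>0}\cD_\tau=\mathrm{GGC}$.
\end{corollary}
\begin{proof}
(1) We may assume that $\nu\in\cP_1$. By Lemma \ref{Blemma}, Theorem \ref{nagumo} applies to $V(s,\cdot)=\cB(\tau e^{-s},\cdot)$ with $\nu_0=\nu$. By \eqref{Bdef}, the sequence $\Phi_{\tau e^{-s}}(m(\nu_s))$ does not depend on $s$. Take $s=\log(\tau/\gamma)$.

(2) The inclusion follows from (1) by truncation and Lemma \ref{cont}. If the law of $M$ lies in every $\cD_\tau$, then that of $\Gamma_\tau M/\tau$ lies in GGC by \eqref{MK}, and we let $\tau\to\infty$. Conversely, consider a sum $\sum_kc_kZ_k$ of independent gamma variables, with $c_k>0$ and total shape $u$. For $T>\max(u,\tau)$, the law of
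\[
\frac{T\sum_kc_kZ_k}{\sum_kZ_k+\Gamma_{T-u}}
\]
lies in $\cD_T\subset\cD_\tau$. Let $T\to\infty$ and use that $\cD_\tau$ is closed.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Generalized powers and Dirichlet means}

\begin{theorem}\label{main}
Let $f$ be a generalized power of degree $d$, let $\tau>0$ and let $0\le\gamma\le\tau/d$. Suppose that $\mu\in\cP_{\log}$, or only that $\mu\in\cP_+$ when $\gamma=0$. If $\cM_\gamma\mu\in\cD_\tau$, then $\cM_\gamma(f_*\mu)\in\cD_{\tau/d}$.
\end{theorem}

The proof rests on an infinitesimal form of the theorem, Lemma \ref{key}. To state it, fix $0<\gamma<\tau$ and put
\[
\theta=\tau-\gamma .
\]
For $\nu\in\cP_1$ let $\mu=\Pi_{\gamma,\tau}\nu$. For $v\in C[0,1]$, define the functional $\cA^v=\cA^v(\tau,\nu)$ by
\begin{equation}\label{Adef}
\Phi_\tau'(m(\nu))\,\cA^v=\Phi_\gamma'(m(\mu))\,\big(\mu(nx^{n-1}v)\big)_{n\ge1}.
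\end{equation}
This is the velocity of the moments of $\nu$ when $\mu$ is transported by the vector field $v$. For each polynomial $p$ we have $\cA^v[p]=\mu(\tilde pv)$, where $\tilde p$ is a polynomial of degree less than that of $p$. Its coefficients are continuous in $(\tau,\nu)$ and do not depend on $v$. Since Dirichlet means commute with translations and dilations,
\begin{equation}\label{affine}
\cA^v[p]=\nu(vp')\qquad\text{if $v$ is affine.}
\end{equation}

In the next two lemmas $\nu$ is as in \eqref{atomic}. For $t>0$ we put
\[
e_t(x)=\frac1{x+t},\qquad S=S(t)=\gamma\,\mu(e_t).
\]
We use two paths in $\C^+$ which start at $0$. The ray $\cC_1$ is given by $\lambda=is$, and the half circle $\cC_2$ by $\lambda=is/(1-is)$, where $0<s<\infty$. They end at $\infty$ and at $-1$ respectively.

\begin{lemma}\label{resolvent}
For every polynomial $p$,
\begin{equation}\label{Aformula}
\tau\cA^{e_t}[p]=\tau\nu(e_tp')-\int_{x_1}^{x_N}p'(w)\,\eta(t,w)\,dw .
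\end{equation}
The function $\eta$ is bounded in $w$, locally uniformly in $t>0$. For $w$ in a gap, and for \emph{either} choice $\cC\in\{\cC_1,\cC_2\}$, it is given by
\begin{equation}\label{eta}
\eta(t,w)=\frac{\theta}{\pi(w+t)}\im\int_\cC(1+\lambda)^{\theta-1}\,\frac{(Sq-q')(w+(w+t)\lambda)}{q(w+i0)}\,d\lambda .
\end{equation}
\end{lemma}
\begin{proof}
Let $P$ be a Dirichlet process with parameter $\gamma\mu$, and put $M=P(x)$ and $\dot M=P(e_t)$. The law of $M$ is $\cM_\gamma\mu=\cM_\tau\nu$. So $x_1\le M\le x_N$ and $\E(M-z)^{-\tau}=q(z)$. For $\epsilon\ge0$, the law of $M+\epsilon\dot M$ is $\cM_\gamma((x+\epsilon e_t)_*\mu)$. The right side of \eqref{Adef} for $v=e_t$ is the derivative of its moments at $\epsilon=0$. By \eqref{Phi} this means that
\begin{equation}\label{Ahat}
-\tau\widehat{\cA^{e_t}}(z)=\frac{\dot q(z)}{q(z)},\qquad\text{where}\quad\dot q(z):=-\tau\,\E\big[\dot M(M-z)^{-\tau-1}\big].
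\end{equation}

We first find a differential equation for $\dot q$. Apply \eqref{MK2} with order $\gamma$ to $M+\epsilon\dot M$, and differentiate at $\epsilon=0$. With $\varphi(x)=(x-z)^{-\gamma}$ we get
\[
(z+t)\,\E[\dot M\varphi'(M)]=-\gamma\,\E\varphi(M)\int\Big(\frac1{x-z}-\frac1{x+t}\Big)d\mu(x)=\E\varphi'(M)+S\,\E\varphi(M).
\]
Since $(z+t)\varphi'(x)=(x+t)\varphi'(x)+\gamma\varphi(x)$, this reads
\begin{equation}\label{stein}
\E\big[\dot M\big((M+t)\varphi'(M)+\gamma\varphi(M)\big)\big]=\E\big[\varphi'(M)+S\varphi(M)\big].
\end{equation}
Expanding in powers of $1/z$, we see that \eqref{stein} holds for all monomials $\varphi$. Hence it holds for all $\varphi\in C^1[0,1]$. The choice $\varphi(x)=\tau(x-z)^{-\tau-1}$ gives
\[
(z+t)\dot q'(z)+(\theta+1)\dot q(z)=Sq'(z)-q''(z).
\]
Therefore the function
\[
I(z)=(z+t)^\theta\big((z+t)\dot q(z)-Sq(z)+q'(z)\big),\qquad z\in\C^+,
\]
satisfies $I'=-\theta(z+t)^{\theta-1}(Sq-q')$. It tends to $0$ as $z\to-t$, because $q$ and $\dot q$ are analytic there. It is also $O(|z|^{-\gamma})$ at infinity. Thus
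\begin{equation}\label{Iint}
I(z)=\theta\int_z^{*}(\zeta+t)^{\theta-1}(Sq-q')(\zeta)\,d\zeta\qquad\text{for both }*=\infty\text{ and }*=-t,
\end{equation}
with paths in $\C^+$.

Now consider
\[
R(z)=\frac{\dot q(z)}{q(z)}+\sum_k\frac{u_ke_t(x_k)}{x_k-z}.
\]
Multiplying $q$ and $\dot q$ by $(x_1-z)^\tau$ shows that $R$ is analytic on $\C\setminus[x_1,x_N]$. It vanishes at infinity, and $R(\bar z)=\overline{R(z)}$. Since $q'/q=\sum_ku_k/(x_k-z)$, we have on $\C^+$
\begin{equation}\label{R}
R(z)=\frac{S-\tau\nu(e_t)}{z+t}+\frac{I(z)}{(z+t)^{\theta+1}q(z)} .
\end{equation}
By \eqref{Iint}, $R$ has continuous boundary values on the gaps. Near $x_k$ we have $I'(z)=O(|z-x_k|^{-u_k-1})$. Integration along radii gives $I(z)=O(|z-x_k|^{-u_k})=O(|q(z)|)$. So $R$ is bounded near $[x_1,x_N]$, and the bound is locally uniform in $t>0$. Cauchy's formula yields
\[
R(z)=\int_{x_1}^{x_N}\frac{\eta(t,w)}{w-z}\,dw,\qquad\eta(t,w):=\frac1\pi\im R(w+i0).
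\]
Together with \eqref{Ahat}, this proves \eqref{Aformula}. Formula \eqref{eta} follows from \eqref{R} and \eqref{Iint} by the substitution $\zeta=w+(w+t)\lambda$.
\end{proof}

The freedom in the choice of the path is what makes the next lemma true. For $w$ in the gap $(x_l,x_{l+1})$ and $t>0$, put
\[
\xi_k(t,w)=\frac{w+t}{x_k-w},\qquad k=1,\dots,N.
\]
The vector $\xi(t,w)$ belongs to $\Omega_l=(-\infty,-1)^l\times(0,\infty)^{N-l}$.

\begin{lemma}\label{prob}
Fix a gap $(x_l,x_{l+1})$. There are functions $\Psi_\theta,\Psi_{\theta-1}:\Omega_l\to[0,1]$, nondecreasing in each coordinate, with the following properties. The functions $F_a(t,w):=\Psi_a(\xi(t,w))$, $a\in\{\theta-1,\theta\}$, are continuously differentiable in $t$ and tend to $H(w)$ as $t\to\infty$, and
\begin{equation}\label{etaF}
\eta(t,w)=-S(t)\,\partial_tF_\theta(t,w)-\frac\theta{w+t}\,\partial_tF_{\theta-1}(t,w).
\end{equation}
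\end{lemma}
\begin{proof}
Since $\sum_ku_k=\theta+\gamma$, exactly one of the following holds:
\[
\text{(a)}\quad u_1+\dots+u_l\ge\theta,\qquad\qquad\text{(b)}\quad u_{l+1}+\dots+u_N>\gamma .
\]
Take $\cC=\cC_1$ in case (a) and $\cC=\cC_2$ in case (b). For $\xi\in\Omega_l$ define
\begin{equation}\label{Psi}
\Psi_a(\xi)=\frac12+\frac1\pi\int_\cC\im\Big[(1+\lambda)^a\prod_k(1-\xi_k\lambda)^{-u_k}\,\frac{d\lambda}\lambda\Big].
\end{equation}
The integral converges at $0$ because we take the imaginary part, and at the other end because $-1<a<\tau$. For $\xi=\xi(t,w)$, the product in \eqref{Psi} equals $q(w+(w+t)\lambda)/q(w+i0)$. Differentiating under the integral sign, we get
\[
\partial_tF_a(t,w)=\frac1\pi\im\int_\cC(1+\lambda)^a\,\frac{q'(w+(w+t)\lambda)}{q(w+i0)}\,d\lambda ,
\]
where the integral converges absolutely and locally uniformly in $t$. For $a=\theta$ we integrate by parts. The boundary term at $0$ is real and the other one vanishes, so
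\[
\partial_tF_\theta(t,w)=-\frac\theta{\pi(w+t)}\im\int_\cC(1+\lambda)^{\theta-1}\,\frac{q(w+(w+t)\lambda)}{q(w+i0)}\,d\lambda .
\]
Comparison with \eqref{eta} gives \eqref{etaF}.

For the remaining assertions we make a general observation. Split $\{1,\dots,N\}$ into nonempty sets $K_+$ and $K_-$. Let $\beta_k>1$ on $K_+$, let $\beta_k<0$ on $K_-$, and let $b\le\sum_{k\in K_+}u_k$ be real. Then
\[
\chi(s)=(1-is)^b\prod_k(1-i\beta_ks)^{-u_k}
\]
is the characteristic function of $Y_+-Y_-$, where $Y_\pm\ge0$ are independent infinitely divisible variables without drift. Their L\'evy densities on $(0,\infty)$ are
\[
\frac1y\Big(\sum_{k\in K_+}u_ke^{-y/\beta_k}-be^{-y}\Big)\ge0\qquad\text{and}\qquad\frac1y\sum_{k\in K_-}u_ke^{-y/|\beta_k|}.
\]
Increasing one $\beta_k$ either increases the first density or decreases the second. Hence $Y_+-Y_-$ is stochastically nondecreasing in each $\beta_k$. Its law has no atoms, since $\chi(s)\to0$ as $|s|\to\infty$.

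In the parameter $s$, the expression in brackets in \eqref{Psi} is $\chi_\xi(s)\,ds/s$, where
\begin{align*}
\chi_\xi(s)&=(1+is)^a\prod_k(1-i\xi_ks)^{-u_k}&&\text{in case (a)},\\
\chi_\xi(s)&=(1-is)^{\tau-a-1}\prod_k\big(1-i(1+\xi_k)s\big)^{-u_k}&&\text{in case (b)}.
\end{align*}
In case (a) the observation applies to $\chi_\xi(-s)$, with $\beta_k=-\xi_k$, $K_+=\{1,\dots,l\}$ and $b=a\le\theta$. In case (b) it applies to $\chi_\xi(s)$, with $\beta_k=1+\xi_k$, $K_+=\{l+1,\dots,N\}$ and $b=\tau-a-1\le\gamma$. In both cases $\chi_\xi$ is the characteristic function of a variable $Y_\xi$ which has no atoms and is stochastically nondecreasing in each $\xi_k$. By the inversion formula of Gil-Pelaez \cite{GP51},
\[
\Psi_a(\xi)=\frac12+\frac1\pi\int_0^\infty\im\chi_\xi(s)\,\frac{ds}s=\Prob(Y_\xi>0).
\]
This gives the bounds and the monotonicity. Finally, as $t\to\infty$, the characteristic function of $Y_{\xi(t,w)}/(w+t)$ tends to that of $\sum_kZ_k/(x_k-w)$, a variable without atoms. Thus $F_a(t,w)\to H(w)$.
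\end{proof}

For $c\ge0$ and $0\le x\le1$, put
\[
v_c(x)=x\log\frac{x+c}{1+c},\qquad v_0(0)=0 .
\]

\begin{lemma}\label{key}
For every $c\ge0$ and every contact pair $(\nu,p)$ we have $\cA^{v_c}[p]+\cB[p]\ge0$.
\end{lemma}
\begin{proof}
Since $v_c\to v_0$ uniformly as $c\to0$, we may assume that $c>0$. We have
\[
v_c(x)=\int_c^\infty\Big(\frac x{1+t}-1+te_t(x)\Big)dt ,
\]
and the integral converges uniformly on $[0,1]$. Moreover $\nu(v_cp')=0$, because $p'$ vanishes at the atoms of $\nu$ in $(0,1)$ and $v_c(0)=v_c(1)=0$. By \eqref{affine}, Lemma \ref{resolvent} and Fubini's theorem,
\begin{equation}\label{limT}
\tau\cA^{v_c}[p]=-\lim_{T\to\infty}\int_{x_1}^{x_N}p'(w)\int_c^Tt\,\eta(t,w)\,dt\,dw .
\end{equation}
The function $\alpha(t)=tS(t)=\gamma\int\frac t{x+t}\,d\mu(x)$ is nondecreasing and tends to $\gamma$ at infinity. The function $t\mapsto\theta t/(w+t)$ increases to $\theta$. Insert \eqref{etaF} and integrate by parts in $t$. Since $0\le F_a\le1$, the inner integral in \eqref{limT} is bounded by $\tau$ in absolute value. As $T\to\infty$ it converges to $J(w)-\tau H(w)$, where
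\begin{align*}
J(w)={}&\alpha(c)F_\theta(c,w)+\int_c^\infty F_\theta(t,w)\,d\alpha(t)\\
&+\frac{\theta c}{w+c}F_{\theta-1}(c,w)+\theta\int_c^\infty F_{\theta-1}(t,w)\frac{w\,dt}{(w+t)^2}.
\end{align*}
By Lemma \ref{Blemma}, the contribution of $H$ is cancelled exactly by $\tau\cB[p]$. Hence
\begin{equation}\label{final}
\tau\big(\cA^{v_c}[p]+\cB[p]\big)=-\int_{x_1}^{x_N}p'(w)J(w)\,dw .
\end{equation}

We claim that $J$ is nondecreasing on each gap. After the substitution $t=yw$, the last two terms of $J$ add up to
\[
\theta\int_0^\infty F_{\theta-1}\big(\max(c,yw),w\big)\frac{dy}{(1+y)^2}.
\]
For fixed $t>0$ and $y>0$ we have
\[
\frac{d}{dw}\xi_k(t,w)=\frac{x_k+t}{(x_k-w)^2}\ge0,\qquad\frac d{dw}\xi_k(yw,w)=\frac{(1+y)x_k}{(x_k-w)^2}\ge0 .
\]
So $\xi_k(t,w)$ and $\xi_k(\max(c,yw),w)$ are nondecreasing in $w$ on each gap, and the claim follows from Lemma \ref{prob}. Since $J$ is bounded and $p(x_k)=0$, the right side of \eqref{final} equals $\sum_l\int_{(x_l,x_{l+1})}p\,dJ\ge0$.
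\end{proof}

The field $v_0$ generates the maps $x\mapsto x^r$. The other generalized powers are reached through mixtures of the fields $v_c$.

\begin{lemma}\label{mixture}
Let $a\ge0$, and let
\begin{equation}\label{normal}
f(x)=x\prod_{k=1}^n\Big(\frac{x+a_k}{1+a_k}\Big)^{r_k},\qquad d=1+\sum_kr_k,
\end{equation}
with $0\le a_k\le a$ and $r_k\ge0$. Let $g$ be the inverse of $f$ on $[0,\infty)$. Then there is $\sigma\in\cP_+$ such that
\[
y\log\frac{g(y)+a}{1+a}=\frac1d\int v_c(y)\,d\sigma(c),\qquad0<y\le1 .
\]
\end{lemma}
\begin{proof}
Let $L$ be the analytic extension of $\log f$ to $\C\setminus(-\infty,0]$. On $\C^+$ we have $\im L'<0$, so $L$ is injective there. Let $\Sigma$ be the strip $\{0<\im\zeta<\pi\}$. When $z\in\C^+$ approaches a positive number, $\im L(z)\to0$. When it approaches a negative number, $\liminf\im L(z)\ge\pi$. When it approaches $0$ or $\infty$, $|L(z)|\to\infty$. Hence the nonempty open set $L(\C^+)\cap\Sigma$ is closed in $\Sigma$, and so it equals $\Sigma$. Since $L'>0$ on $(0,\infty)$, the formula $g(y)=L^{-1}(\log y)$ continues $g$ analytically to a map of $\C^+$ into itself.

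Put $\Lambda(y)=yg'(y)/(g(y)+a)$. With $z=g(y)$,
\[
\frac1{\Lambda(y)}=(z+a)L'(z)=d+\frac az+\sum_kr_k\frac{a-a_k}{z+a_k}.
\]
Thus $\Lambda>0$ on $(0,\infty)$, $\im\Lambda\ge0$ on $\C^+$, and $\Lambda(+\infty)=1/d$. By the representation of complete Bernstein functions \cite[Theorem 6.2]{SSV12}, such a function has the form $\Lambda(y)=d^{-1}\int\frac y{y+c}\,d\sigma(c)$ with $\sigma\in\cP_+$. Divide by $y$ and integrate from $1$ to $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The case $\gamma=\tau/d$ is trivial, so let $\gamma<\tau/d$. Write $\cM_\gamma\mu=\cM_\tau\nu$.

\emph{Step 1: $\gamma>0$ and $\nu$ has compact support.} Translate $\mu$ and $\nu$ by $a_1$, and rescale the variable and the values of $f$. We may then assume that $\mu,\nu\in\cP_1$ and that $f$ has the form \eqref{normal} with $a_1<\dots<a_n$. We use induction on $n$; for $n=0$ the map $f$ is the identity. Put $a=a_n$ and $r=r_n$. For $0\le s\le r$, let $f_s$ be the function \eqref{normal} with $r_n$ replaced by $s$. It is a homeomorphism of $[0,1]$ of degree $d_s=d-r+s$. Let $g_s$ be its inverse, and put
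\[
\tau_s=\frac\tau{d_s}>\gamma,\qquad h_s(y)=(\partial_sf_s)(g_s(y))=y\log\frac{g_s(y)+a}{1+a},\qquad h_s(0)=0 .
\]
By Lemma \ref{mixture}, $h_s=d_s^{-1}\int v_c\,d\sigma_s(c)$ with $\sigma_s\in\cP_+$. In particular $|h_s(y)|\le y|\log y|$, and $h_s(y)$ is jointly continuous on $[0,r]\times[0,1]$. For $\rho\in\cP_1$ define
\[
V(s,\rho)=\cA^{h_s}(\tau_s,\rho)+\frac1{d_s}\cB(\tau_s,\rho)=\frac1{d_s}\int(\cA^{v_c}+\cB)(\tau_s,\rho)\,d\sigma_s(c).
\]
The first expression shows that (A1) holds. The second one and Lemma \ref{key} show that (A2) holds.

By the induction hypothesis, $\cM_\gamma((f_0)_*\mu)=\cM_{\tau_0}\nu_0$ for some $\nu_0\in\cP_1$. Let $(\nu_s)$ be the curve given by Theorem \ref{nagumo}, and put $\mu_s=\Pi_{\gamma,\tau_s}\nu_s$. Then $\mu_0=(f_0)_*\mu$. Differentiate the identity $\Phi_\gamma(m(\mu_s))=\Phi_{\tau_s}(m(\nu_s))$. Since $\frac d{ds}\tau_s=-\tau_s/d_s$, the definitions \eqref{Bdef} and \eqref{Adef} give
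\[
\frac d{ds}\mu_s(p)=\mu_s(h_sp')
\]
for all polynomials $p$. In integrated form this equation extends to $p\in C^1[0,1]$. Hence $\frac d{ds}\mu_s(\psi_s)=\mu_s(\partial_s\psi_s+h_s\psi_s')$ for every smooth function $\psi_s(y)$ on $[0,r]\times[0,1]$.

Take $\psi_s=\varphi\circ g_s$, where $\varphi$ is smooth and vanishes near $0$. Since $\partial_sg_s=-h_sg_s'$, the number $\mu_s(\varphi\circ g_s)$ does not depend on $s$. So the probability measures $(g_s)_*\mu_s$ agree on $(0,1]$, and they are all equal to $\mu$. Thus $\mu_r=f_*\mu$, and $\cM_\gamma(f_*\mu)=\cM_{\tau/d}\nu_r$.

\emph{Step 2: $\gamma=0$ and $\nu$ has compact support.} As $\epsilon\downarrow0$, the moments of $\mu^\epsilon=\Pi_{\epsilon,\tau}\nu$ converge to those of $\cM_\tau\nu=\mu$. The supports stay in a fixed compact interval, so $\cM_\epsilon(f_*\mu^\epsilon)\to f_*\mu$. By Step 1 these laws lie in the closed set $\cD_{\tau/d}$.

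\emph{Step 3: general $\nu$.} Let $\nu^{(n)}$ be the image of $\nu$ under $x\mapsto\min(x,n)$, and define $\mu^{(n)}$ by $\cM_\gamma\mu^{(n)}=\cM_\tau\nu^{(n)}$. Lemma \ref{cont} gives $\cM_\gamma\mu^{(n)}\to\cM_\gamma\mu$. We claim that $\cM_\gamma(f_*\mu^{(n)})\to\cM_\gamma(f_*\mu)$. This is clear if $\gamma=0$. If $\gamma>0$, the same lemma shows that $\mu^{(n)}\to\mu$ and that $\log(1+x)$ is uniformly integrable with respect to $(\mu^{(n)})$. The function $\log(1+f(x))$ is bounded by a multiple of $1+\log(1+x)$, so the claim follows from the lemma once more. Since $\cD_{\tau/d}$ is closed, Steps 1 and 2 finish the proof.
\end{proof}

Put $\cT_0=\mathrm{GGC}$, and $\cT_\gamma=\{\mu\in\cP_{\log}:\cM_\gamma\mu\in\mathrm{GGC}\}$ for $0<\gamma<\infty$. By Corollary \ref{lower}, $\cM_\gamma$ is a bijection from $\cT_\gamma$ onto GGC.

\begin{corollary}\label{Tgamma}
Let $0\le\gamma<\infty$, and let $f$ be a generalized power. If $\mu\in\cT_\gamma$, then $f_*\mu\in\cT_\gamma$.
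\end{corollary}
\begin{proof}
Apply Theorem \ref{main} for all large $\tau$, and use Corollary \ref{lower} (2).
\end{proof}

\begin{remark}
The additive and multiplicative convolutions at high temperature are the operations which $\cM_\gamma$ turns into sums and products of independent variables. Mergny \cite{M26} has shown that they yield probability measures. Since GGC is closed under independent sums and, by \cite{B15}, under independent products, $\cT_\gamma$ is closed under both convolutions. Corollary \ref{Tgamma} adds the powers $r\ge1$ to this list.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Free convolution powers and HCM densities}

We first let $\gamma$ and $\tau$ tend to infinity with a fixed ratio. The next lemma expresses the convergence of the $\gamma$-cumulants of \cite[Section 8.2]{BCG22} to the free cumulants. We give a short proof in our notation.

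\begin{lemma}\label{limit}
Let $t\ge1$ and $\gamma_n\to\infty$. Let $\mu_n,\nu_n\in\cP_+$ be carried by a fixed compact interval, and suppose that $\cM_{\gamma_n}\mu_n=\cM_{t\gamma_n}\nu_n$. If $\nu_n\to\nu$, then $\mu_n\to D_{1/t}(\nu^{\boxplus t})$.
\end{lemma}
\begin{proof}
Let $\mu$ have compact support, let $M$ have law $\cM_\gamma\mu$, and let $c_j$ be the classical cumulants of $M$. Put $\kappa_j^\gamma(\mu)=\gamma^{j-1}c_j/(j-1)!$. The recursion between moments and classical cumulants states that
\[
\E[M\varphi(M)]=\sum_{j\ge1}\frac{c_j}{(j-1)!}\,\E\varphi^{(j-1)}(M)
\]
for polynomials $\varphi$. Apply it termwise to $\varphi(x)=\gamma(z-x)^{-\gamma-1}$. For $Y(z)=\E(z-M)^{-\gamma}$ we obtain the formal identity
\[
-zY'-\gamma Y=\sum_{j\ge1}\frac{c_j}{(j-1)!}(-\partial_z)^jY .
\]
By \eqref{Phi} we have $-Y'=\gamma G_\mu Y$. Division by $\gamma Y$ therefore gives
\[
zG_\mu(z)-1=\sum_{j\ge1}\kappa_j^\gamma(\mu)\,\big(G_\mu(z)-\gamma^{-1}\partial_z\big)^j\,1
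\]
as series in $1/z$. The series multiplying $\kappa^\gamma_j(\mu)$ begins with $\gamma^{-j}(\gamma)_jz^{-j}$. Hence $\kappa_j^\gamma(\mu)$ is a polynomial in $m_1(\mu),\dots,m_j(\mu)$ whose coefficients are continuous in $1/\gamma\in[0,\infty)$. At $1/\gamma=0$ the identity becomes $zG_\mu-1=\sum_j\kappa_jG_\mu^j$, which defines the free cumulants.

Our hypothesis gives $\kappa_j^{\gamma_n}(\mu_n)=t^{1-j}\kappa_j^{t\gamma_n}(\nu_n)$. So every limit point of $(\mu_n)$ has the free cumulants $t^{1-j}\kappa_j(\nu)$.
\end{proof}

\begin{theorem}\label{free}
Let $f$ be a generalized power of degree $d$, and let $t\ge d$. For every $\nu\in\cP_+$ there is $\rho\in\cP_+$ such that
\[
f_*(\nu^{\boxplus t})=\rho^{\boxplus t/d}.
\]
\end{theorem}
\begin{proof}
By truncation and Lemma \ref{Fclosed}, we may assume that $D_t\nu$ is carried by some interval $[0,L]$. Put $\mu_n=\Pi_{n,tn}(D_t\nu)$. Lemma \ref{limit} gives $\mu_n\to\nu^{\boxplus t}$. By Theorem \ref{main}, $\cM_n(f_*\mu_n)=\cM_{tn/d}\,\rho_n$ for some laws $\rho_n$, and these are carried by $[0,f(L)]$. Along a subsequence they converge to a law $\rho_\infty$. Lemma \ref{limit}, with $t/d$ in place of $t$, now shows that $f_*(\nu^{\boxplus t})=(D_{d/t}\rho_\infty)^{\boxplus t/d}$.
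\end{proof}

Since $\mathrm{FR}=\bigcap_{t\ge1}\cF_t$, we obtain the counterpart of Corollary \ref{Tgamma} for $\gamma=\infty$.

\begin{corollary}\label{FR}
If $\mu$ is free regular and $f$ is a generalized power, then $f_*\mu$ is free regular.
\end{corollary}

The values $0<\gamma<\infty$ also have a classical meaning. They lead to an operation on HCM laws which acts on the Thorin measure instead of the random variable.

\begin{theorem}\label{hcm}
Let $f$ be a generalized power. If $U$ is the Thorin measure of an HCM law, then $f_*U$ is the Thorin measure of an HCM law.
\end{theorem}
\begin{proof}
Consider first a density \eqref{basic}. It equals $Cs^{\gamma-1}\E e^{-sM}$, where $M$ is a sum of independent gamma variables. The law of $M$ is $\cM_\gamma\mu$ for some $\mu\in\cT_\gamma$. By \eqref{MK},
\begin{equation}\label{laplace}
\frac1{\Gamma(\gamma)}\int_0^\infty e^{-zs}s^{\gamma-1}\E e^{-sM}ds=\E(z+M)^{-\gamma}=\exp\Big(-\gamma\int\log(z+x)\,d\mu(x)\Big)
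\end{equation}
for $z>0$. The left side stays bounded as $z\to0$. Hence $\log x$ is $\mu$-integrable, and $U=\gamma\mu$. Let $M'$ have law $\cM_\gamma(f_*\mu)$. This law is in GGC by Corollary \ref{Tgamma}, so the function $s^{\gamma-1}\E e^{-sM'}$ is HCM. Since $\log f$ is $\mu$-integrable, \eqref{laplace} for $M'$ shows that a multiple of this function is a probability density with Thorin measure $f_*U$.

A general HCM law is a limit of such laws. Let $U_n$ be their Thorin measures, and regard $\log(1+1/x)\,dU_n(x)$ as measures on $[0,\infty]$. Their masses converge. For $z>0$, the function $\log(1+z/x)/\log(1+1/x)$ is continuous on $[0,\infty]$, with the value $1$ at $0$ and the value $z$ at $\infty$. So a limit point of these measures has no mass at $0$, because the limiting Laplace transform is continuous at $z=0$. By uniqueness in \eqref{thorin}, it has no mass at $\infty$ and equals $\log(1+1/x)\,dU(x)$. The function $\log(1+z/f(x))/\log(1+1/x)$ also extends continuously to $[0,\infty]$. Therefore
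\[
\int\log\Big(1+\frac z{f(x)}\Big)dU_n(x)\longrightarrow\int\log\Big(1+\frac z{f(x)}\Big)dU(x)<\infty .
\]
The law with $a=0$ and Thorin measure $f_*U$ is thus a nondegenerate limit of HCM laws, and so it is HCM.
\end{proof}

\begin{example}
(1) Let $X$ be a sum of $2n$ free projections with the same trace. By Theorem \ref{free}, $X^2$ is distributed as a sum of $n$ free identically distributed positive variables. Nothing of this kind holds for classical convolution powers. If $X$ is binomial with four trials, then $X^2$ has support $\{0,1,4,9,16\}$. This is not a set of the form $A+A$, since $A$ would contain $0$ and $8$.

(2) Let $A$ be a bounded positive variable, and let $P$ be a projection free from $A$, of trace $0<\alpha\le1/d$. By Theorem \ref{free}, the variable $f(PAP)$ in the compressed algebra has the same law as the compression of some positive variable by a free projection of trace $d\alpha$.

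(3) The free generalized inverse Gaussian laws are free regular (see \cite{HS19}), and this family is invariant under $x\mapsto1/x$. If $X$ follows such a law, then $f(X)$ and $f(X^{-1})$ are free regular for every generalized power $f$. This contains the free infinite divisibility of $X^r$ for $|r|\ge1$, which was proved in \cite{MU18}. We do not address the univalence of the inverse Cauchy transform, which is also proved there.

(4) The positive stable law of index $\alpha\in(0,1)$ has Thorin measure proportional to $x^{\alpha-1}dx$. For $\alpha=1/2$ its density is a multiple of $s^{-3/2}e^{-1/(4s)}$, which is HCM. The map $x\mapsto x^r$ sends $x^{-1/2}dx$ to a multiple of $x^{1/(2r)-1}dx$. So Theorem \ref{hcm} shows that all positive stable laws of index $\alpha\le1/2$ are HCM, which is the theorem of Bosch and Simon \cite{BS16}.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
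\section{Non divisibility of higher order}

The order $t/d$ in Theorem \ref{free} differs from the best possible one by less than $1$, and the order $\tau/d$ in Theorem \ref{main} is the best possible one for $\gamma=0$. We do not determine the optimal order for fixed $\gamma>0$.

\begin{theorem}\label{sharp}
Let $f$ be a generalized power of degree $d$.\\
(1) Let $s,t\ge1$. If $f_*\mu\in\cF_s$ for all $\mu\in\cF_t$, then
\[
s\le\frac1{1-(1-1/t)^d}<\frac td+1 .
\]
(2) Let $\tau,\tau'>0$. If $f_*\mu\in\cD_{\tau'}$ for all $\mu\in\cD_\tau$, then $\tau'\le\tau/d$.
\end{theorem}
\begin{proof}
All these classes are closed and invariant under dilations, and $f(Lx)/f(L)\to x^d$ as $L\to\infty$. So we may assume that $f(x)=x^d$.

(1) Let $X$ have the law $D_{1/t}\big((\epsilon\delta_0+(1-\epsilon)\delta_1)^{\boxplus t}\big)$, which belongs to $\cF_t\cap\cP_1$, and put $W=1-X$. As $\epsilon\to0$ we have $\kappa_n(W)=\epsilon t^{1-n}+O(\epsilon^2)$, and hence $\E W^n=\epsilon t^{1-n}+O(\epsilon^2)$ for $n\ge1$. By polynomial approximation, $\epsilon^{-1}\E[W\varphi(W)]\to\varphi(1/t)$ for all $\varphi\in C[0,1]$. With $\Delta=1-(1-1/t)^d$, this gives $\E(1-X^d)^n=\epsilon t\Delta^n+o(\epsilon)$. Therefore
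\[
\kappa_1(X^d)=1+O(\epsilon),\qquad\kappa_2(X^d)=\epsilon t\Delta^2+o(\epsilon),\qquad\kappa_3(X^d)=-\epsilon t\Delta^3+o(\epsilon).
\]
By assumption, $X^d$ has law $D_{1/s}(\rho^{\boxplus s})$ for some $\rho\in\cP_+$. By \eqref{subord}, $G_\rho$ is analytic at infinity, so $\rho$ has compact support. Its free cumulants are $\kappa_n=s^{n-1}\kappa_n(X^d)$. Since $\rho$ is carried by $[0,\infty)$, the following Hankel determinant is nonnegative:
\[
\begin{vmatrix}m_1(\rho)&m_2(\rho)\\ m_2(\rho)&m_3(\rho)\end{vmatrix}
=\kappa_1\kappa_3+\kappa_1^2\kappa_2-\kappa_2^2=\epsilon ts\Delta^2(1-s\Delta)+o(\epsilon).
\]
Hence $s\le1/\Delta$. Finally, $1/\Delta\le1/(1-e^{-d/t})<1+t/d$.

(2) Suppose that $\tau'>\tau/d$, and let $0<b<\min(\tau,\tau')$. Let $B$ have the beta law with parameters $\tau-b$ and $b$. This is the Dirichlet mean of order $\tau$ of a law on $\{0,1\}$. By assumption, $B^d$ has law $\cM_{\tau'}\rho$ for some $\rho\in\cP_1$. As $\epsilon\downarrow0$, the beta density gives
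\[
\E(\epsilon+B^d)^{-\tau'}\asymp\epsilon^{(\tau-b)/d-\tau'},\qquad\E(\epsilon+1-B^d)^{-\tau'}\asymp\epsilon^{b-\tau'} .
\]
Apply \eqref{MK2} to $\rho$ and to its image under $x\mapsto1-x$. By dominated convergence, the same two expectations are $\epsilon^{-\tau'\rho(\{0\})+o(1)}$ and $\epsilon^{-\tau'\rho(\{1\})+o(1)}$. Since $\rho(\{0\})+\rho(\{1\})\le1$, we obtain $\tau'\le(\tau-b)/d+b$. Letting $b\to0$ gives a contradiction.
\end{proof}

\begin{remark}
In Theorem \ref{free} it is not enough that the sum be positive; the summands must be positive too. If $S$ is a standard semicircular variable and $u\ge2$, then $S+u$ is positive and its law is a free convolution power of every order. But $(S+u)^2$ is not freely infinitely divisible, by a result of Eisenbaum \cite{E12}.
\end{remark}

\end{document}
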